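# Empirical Coordination over Positive Markov Channels: Exact Error-Free Region and Generic Failure of Finite-Letter Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhao, Le Treust and Oechtering gave single-letter inner and outer bounds for empirical coordination over a Markov channel with an i.i.d. source and a strictly causal encoder. We ask how far such bounds can be improved. For channels with positive transition probabilities, we characterize the achievable *error-free* targets, in which the decoder outputs either the source symbol or an erasure. Under a rank condition, a section of this region on which their information constraint is tight is described by the zonoid of a self-affine measure. For a family of binary channels its boundary is an explicit Takagi-type curve. We deduce that, for almost every channel, every nonconstant source and all alphabets of size at least two, the region contains a curve that every finite-letter inner bound misses almost everywhere. Every finite-letter outer bound is loose near almost every point of the same curve. The inner-bound statement survives taking the union over all block lengths and all finite auxiliary alphabets.

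**Index Terms:** coordination coding, Markov channel, finite-letter characterization, Bernoulli convolution.

## I. Introduction

When a Markov chain is driven by an external input, the conditional law of its state given the inputs evolves by iterating affine maps. Random iterations of this kind often have fractal stationary laws, of which Bernoulli convolutions are the classical example [1], [2]. Blackwell met a related phenomenon in the entropy rate of hidden Markov processes [3].

Empirical coordination [4] asks which joint types of source, channel and reproduction symbols a code can produce. For a memoryless channel and a strictly causal encoder, the answer is single-letter [5]. Zhao, Le Treust and Oechtering [6] posed the problem for channels whose state is the previous output. The capacity of these channels is studied in [7], [8]. The inner and outer bounds of [6] have the same information constraint and differ only in the factorization of the joint distribution. This suggests that some intermediate factorization might be exact.

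Whether a problem has any single-letter solution is a question raised by Körner [9]. For finite-state channels, negative answers have been drawn from undecidability and uncomputability [10]–[12]. They exclude a formula valid over a whole class of channels, and leave open what happens for a typical fixed channel. Watanabe [13] excludes locally compatible expressions for hidden Markov entropy rates. Khan [14] excludes analytic capacity formulas for almost every one-bit MIMO channel, though not finite-dimensional optimizations, and uses o-minimality to prove piecewise regularity. In the other direction, formulas with unbounded auxiliary alphabets can be very expressive [15], [16].

In this work, we solve a part of the problem of [6] exactly and show that the solution contains the fractal law described above. The encoder never sees the state, but its past inputs give it a belief about the state. It can spend its rate on the source symbols at which this belief is favorable. For error-free targets over a positive channel, we prove that nothing better is possible. It follows that, for almost every fixed channel, no finite-letter bound is tight. This holds even if all alphabets are binary and the bound is designed for that one channel. To our knowledge, neither the exact region nor this generic impossibility was known.

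Section II gives the model and Section III the results. Section IV collects properties of the belief. Sections V and VI prove the coding theorem, and Section VII derives its consequences.

## II. System Model

All alphabets are finite and have at least two letters. Logarithms are to base 2, and $h$ is the binary entropy function. The source is i.i.d. with a law $P_U$ of full support. The channel is $\mathcal W(y|x,y')$, where $y'$ is the previous output, and the initial state $y_0$ is fixed arbitrarily. We write $\mathcal W_x$ for the stochastic matrix with entries $\mathcal W_x(y',y)=\mathcal W(y|x,y')$.

**Definition 1** ([6]). A code of length $n$ chooses each $X_t$ as a function of $U^{t-1}$, and $V^n$ as a function of $Y^n$. Let $Q^n$ be the empirical distribution of $(U_t,X_t,Y_{t-1},Y_t,V_t)$, $1\le t\le n$. A target $P_{U,X,Y',Y,V}$ is *achievable* if $\|Q^n-P\|_1\to0$ in probability for some sequence of codes. The set of achievable targets is denoted by $\mathcal R$.

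**Assumption P.** The channel is *positive*: $\alpha:=\min\mathcal W(y|x,y')>0$.

This assumption is in force throughout, and it implies the ergodicity assumption of [6]. Put $\rho=1-\alpha$. Subtracting $\alpha$ from one column of $\mathcal W_x$ shows that
$$\|(p-p')\mathcal W_x\|_1\le\rho\,\|p-p'\|_1,\qquad p,p'\in\Delta(\mathcal Y).\tag{1}$$

Given $P_X$, let $\pi$ be the equilibrium of $\sum_xP_X(x)\mathcal W_x$. Both bounds of [6] ask for an auxiliary variable $W$ with $I(U;W|X)\le I(X;Y|Y')$. The joint law must factorize as
$$P_UP_XP_{W|U,X}\,\pi_{Y'}\mathcal W_{Y|X,Y'}P_{V|Y,X,W}\tag{2}$$
in the inner bound, and as
$$P_UP_XP_{Y'|X}\mathcal W_{Y|X,Y'}P_{W|U,X,Y,Y'}P_{V|Y,X,W}\tag{3}$$
in the outer bound.

**Definition 2.** A set of targets is *finite-letter* if it is defined by a first-order formula over the real numbers using $+,\times,<,\exp$ and real constants.

This class contains every region specified by finitely many auxiliary variables on given finite alphabets, over any fixed number of channel uses, subject to factorizations and finitely many information inequalities. It is closed under finite unions, complements, projections, closure and convex hull. The formula may depend arbitrarily on the source and the channel.

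**Definition 3.** Let $\mathcal V=\mathcal U\cup\{e\}$. A target is *error-free* if $P(V\in\{U,e\})=1$.

Codes for such a target may still make a vanishing fraction of errors. For $q\in\mathcal Q:=\prod_u[0,P_U(u)]$, let $\phi(q)=I(U;W)$, where $W\in\{U,e\}$ and $\mathbb P(W=u)=q_u$. The function $\phi$ is continuous and convex. Writing it as the mean of $D(P_{U|W}\|P_U)$ gives
$$\phi(q)\ge\sum_uq_u\log\frac1{P_U(u)},\qquad \phi(gP_U)=gH(U)\quad(0\le g\le1).\tag{4}$$

**Definition 4.** Let $\mu$ be the law of a stationary input process $\mathbf X=(X_t)_{t\in\mathbb Z}$. Given $\mathbf X$, let $\mathbf Y$ be the Markov chain with transition matrices $\mathcal W_{X_t}$, started in the infinite past. The *belief* is the law of $Y_0$ given $\mathbf X$,
$$B=\lim_{k\to\infty}p\,\mathcal W_{X_{1-k}}\cdots\mathcal W_{X_0}.$$
By (1), the limit exists and does not depend on $p$. The *information rate* is $\bar I(\mu)=\lim_kI_k(\mu)$, where
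$$I_k(\mu)=H(Y_1|Y_{1-k}^0)-H(Y_1|X_1,Y_0).$$

## III. Main Results

The first result is a coding theorem.

**Theorem 1 (Error-Free Region).** *Over a positive channel, an error-free target $P$ is achievable if and only if there are a stationary input law $\mu$ and a measurable map $q:\mathcal X\times\Delta(\mathcal Y)\to\mathcal Q$ such that, for all $u\in\mathcal U$ and all $x,y',y$,*
$$P(U=u,x,y',y)=P_U(u)\,\mathbb E_\mu[\mathbf 1\{X_1=x\}B(y')]\,\mathcal W(y|x,y'),\tag{5}$$
$$P(V=u,x,y',y)\le\mathbb E_\mu[\mathbf 1\{X_1=x\}\,q_u(x,B)B(y')]\,\mathcal W(y|x,y'),\tag{6}$$
$$\mathbb E_\mu\,\phi(q(X_1,B))\le\bar I(\mu).\tag{7}$$

**Remark 1 (Positivity).** The converse can fail if the channel has zeros. Let $Y_t=(G_t,Z_t)$, with $G_t$ i.i.d. Bernoulli$(\gamma)$ and $0<\gamma<1$. Let $Z_t$ equal the binary input $X_t$ if $G_{t-1}=1$, and $e$ otherwise. For a fair-bit source, take $X_{t+1}=U_t$ and $V_t=Z_{t+1}$. Then $U_t$ is delivered exactly when $G_t=1$. Condition (6) would force $q=P_U$, which costs one bit, whereas $\bar I\le\gamma$.

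We next evaluate Theorem 1 where the information constraint of [6] is tight. Call $P_X$ *identifiable* if, for each $y'$, the vectors $\mathcal W(\cdot|x,y')$ with $P_X(x)>0$ are linearly independent. Fix such a $P_X$, and let $x$ range over its support. Put $R=I(X;Y|Y')$ under $P_X\pi\mathcal W$.

For an array $d(x,y')\in[0,1]$, define a target $P^d$ as follows. Draw $(U,X,Y',Y)\sim P_UP_X\pi\mathcal W$. Then set $V=U$ with probability $d(X,Y')$, and $V=e$ otherwise. Call $d$ *saturated* if
$$H(U)\sum_{x,y'}P_X(x)\pi(y')d(x,y')=R.\tag{8}$$
Let $\nu$ be the law of $B$ under i.i.d. inputs with law $P_X$. Its mean is $\pi$, and its *zonoid* is
$$\mathcal Z(\nu)=\{\mathbb E_\nu[g(B)B]:\ g:\Delta(\mathcal Y)\to[0,1]\text{ measurable}\}.$$

**Theorem 2 (Saturated Targets).** *Let the channel be positive, $P_X$ identifiable and $d$ saturated.*

1. *$P^d$ is in the inner bound (2) if and only if $d(x,y')$ does not depend on $y'$.*
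2. *$P^d$ is achievable if and only if $(\pi(y')d(x,y'))_{y'}\in\mathcal Z(\nu)$ for every $x$.*
3. *$P^d$ is always in the outer bound (3).*

For an example, let $\mathcal X=\mathcal Y=\{\pm1\}$ and
$$\mathcal W(y|x,y')=\tfrac12\big(1+y(\lambda y'+\kappa x)\big),\qquad\lambda,\kappa>0,\quad\lambda+\kappa<1.\tag{9}$$
Let $U$ be a fair bit and $P_X$ uniform, and write $d(x,y')=r_x+m_xy'$. Then $r_x=P(V\ne e|X=x)$ and $m_x=\mathbb E[Y'\mathbf 1\{V\ne e\}|X=x]$. Saturation means $r_1+r_{-1}=2R$. The inner bound requires $m_x=0$, and the outer bound allows all $|m_x|\le\min(r_x,1-r_x)$.

**Corollary 1.** *In this example, let $F_\lambda$ be the distribution function of the Bernoulli convolution $\sum_{j\ge0}\pm\lambda^j$. A saturated target is achievable if and only if $|m_x|\le\kappa\int_{1-r_x}^1F_\lambda^{-1}(s)\,ds$ for both $x$. For $\lambda\le1/2$ this condition reads*
$$|m_x|\le\kappa\sum_{j=0}^\infty\Big(\frac\lambda2\Big)^j\operatorname{dist}(2^jr_x,\mathbb Z).\tag{10}$$
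*For $\lambda<1/2$, the right side has a corner at every dyadic rational in $(0,1)$.*

The series in (10) is a Takagi–Landsberg function [17]. The last theorem shows that such irregularity is typical. Call a positive channel *generic* if there are inputs $a,b$ such that $\mathcal W_a$ and $\mathcal W_b$ are invertible, have different equilibria, and differ in every row. The channels that are not generic lie in a proper algebraic subset of the channel space, which has Lebesgue measure zero.

**Theorem 3 (Limits of Finite-Letter Bounds).** *Fix a generic channel, a full-support source with $|\mathcal U|\ge2$, and any alphabet with $|\mathcal V|\ge2$. There are an input law $P_X$, a number $r_0>0$ and a continuous curve $(P_r^*)_{0<r<r_0}$ of achievable targets, all with marginal $P_UP_X\pi\mathcal W$, such that:*

1. *Every finite-letter set $\mathcal S\subseteq\mathcal R$ omits $P_r^*$ for almost every $r$.*
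2. *For every finite-letter set $\mathcal S\supseteq\mathcal R$ and almost every $r$, each neighborhood of $P_r^*$ contains a point of $\mathcal S\setminus\mathcal R$.*

*In particular, $\mathcal R$ is not a countable union of finite-letter sets.*

**Remark 2 (Scope).** An inner bound that asks for auxiliary variables on *some* finite alphabets, over *some* number of channel uses, is a countable union of finite-letter sets. It therefore misses almost all of the curve. Theorem 3 does not exclude the closure of such a union, or nested quantifiers over unbounded alphabets as in [15]. We also do not characterize all of $\mathcal R$: general targets with reproduction errors are not covered by Theorem 1.

## IV. The Input-Driven Belief

For a fixed $k$, let $S_t=X_{t-k}^t$ and $\beta(S_t)=p_0\mathcal W_{X_{t-k}}\cdots\mathcal W_{X_{t-1}}$, with $p_0$ uniform. By (1), given the inputs and any value of $Y_{t-k-1}$, the law of $Y_{t-1}$ is within $2\rho^k$ of $\beta(S_t)$ in $\ell_1$. In particular,
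$$\|\beta(S_1)-B\|_1\le2\rho^k.\tag{11}$$

We need three further properties, proved in the Appendix.

**Lemma 1 (Information Rate).** *Feed $\ell$ consecutive symbols of a stationary process $\mu$ into the channel, started from any fixed state. Then $I(X^\ell;Y^\ell)=\ell\bar I(\mu)+o(\ell)$.*

**Lemma 2 (Rigidity).** *Let $P_X$ be identifiable, and suppose $(X_1,Y_0,Y_1)\sim P_X\pi\mathcal W$ under $\mu$. Then $\bar I(\mu)\le R$, with equality if and only if $\mu$ is i.i.d.*

**Lemma 3 (Singularity).** *For a generic channel, let $P_X(b)=\theta=1-P_X(a)$, where $0<\theta<1/2$ and $h(\theta)<\log(1/\rho)$. There is $f\in[0,1]^{\mathcal Y}$ such that, under $\nu$, the variable $\langle B,f\rangle$ has no atoms and almost surely lies in a Borel set $\mathcal N$ of Lebesgue measure zero.*

## V. Achievability Proof

We use block-Markov coding as in [6], [18]. The description of a source symbol now depends on a window of past inputs, which plays the role of distortion side information in the sense of [19].

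Let $(\mu,q)$ satisfy (5)–(7). Let $\tau(u,x,y',y)\in[0,1]$ be the ratio of the left side of (6) to its right side, with $0/0=0$. Fix $\varepsilon\in(0,1)$ and put
$$\tilde q(S_1)=(1-\varepsilon)\,\mathbb E[q(X_1,B)\mid S_1].$$
By martingale convergence, we can choose $k$ with $\mathbb E\|\tilde q-q\|_1\le2\varepsilon$ and $\rho^k\le\varepsilon$. If $\bar I(\mu)>0$, convexity and $\phi(0)=0$ give a rate $R_0$ with
$$\mathbb E\phi(\tilde q(S_1))<R_0<\bar I(\mu).\tag{12}$$
If $\bar I(\mu)=0$, then $q=0$ almost surely by (4). In that case the scheme below is run with a single codeword and $V\equiv e$.

*Channel codebook.* Draw input words of length $\ell$ independently from the $\ell$-letter marginal of $\mu$. The output words then form a Markov chain. The information density $i$ is an additive functional of the finite chain of triples (previous state, input word, output word), which has one recurrent class. By the ergodic theorem and Lemma 1, for large $\ell$ the density per channel use converges in probability to a constant larger than $R_0$.

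Feinstein's lemma with an input constraint [20, Ch. 8] provides $M$ codewords in any prescribed set $A$, with maximal error probability at most
$$\mathbb P(i\le\log M+c)+\mathbb P(X^n\notin A)+2^{-c}.$$
Take $n$ a multiple of $\ell$, $M=\lceil2^{nR_0}\rceil$ and $c=\sqrt n$. Let $A$ consist of the sequences whose word frequencies are within $n^{-1/3}$ of their probabilities. We obtain codewords $x^n(m)$ with vanishing maximal error from state $y_0$. Changing the initial state multiplies each output probability by at most $1/\alpha$, so the same decoder works from every state. In every codeword, the type of the windows $s_t$ is within $2k/\ell+o(1)$ of the law of $S_1$. The first $k$ windows are completed arbitrarily.

*Source codebooks.* Let $P_{W|U,S}$ be the test channel with $W\in\{U,e\}$ and $\mathbb P(W=u|S=s)=\tilde q_u(s)$. Take $\ell$ large enough that the first inequality in (12) holds, with a fixed margin, under the window type of every codeword. Apply the covering lemma [21] separately to the positions having each window value. For each $m$, this yields a list $w^n(m,m')$, $1\le m'\le M$, with the following property. With probability $1-o(1)$, uniformly in $m$, some member of the list has joint type with $(s^n,U^n)$ within $o(1)$ of
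$$(\text{type of }s^n)\cdot P_UP_{W|U,S}.$$

*Encoding.* Use $N$ blocks of length $n$, with $m_1=1$. In block $j$, send $x^n(m_j)$. After the block, choose $m_{j+1}$ so that $w^n(m_j,m_{j+1})$ covers its source sequence, if possible. The encoder is strictly causal, and $m_j$ is independent of source block $j$.

*Decoding.* Decode all the indices. In blocks $j<N$, the decoder then knows $x_t$ and $w_t$. If $w_t=u\in\mathcal U$, it outputs $u$ with probability $\tau(u,x_t,Y_{t-1},Y_t)$. In all other cases it outputs $e$.

*Error analysis.* For fixed $N$, the probability of a covering or decoding failure vanishes as $n\to\infty$. Condition on the whole source sequence. This fixes the inputs and the encoder's symbols $w_t$, and the outputs form a Markov chain with matrices $\mathcal W_{x_t}$. By (1), indicators of values of $(Y_{t-1},Y_t)$ have geometrically decaying covariances. By Chebyshev's inequality, the frequency of $(u,s,w,y',y)$ is, with probability tending to one, within $2\rho^k+o(1)$ of
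$$\text{(frequency of }(u,s,w))\cdot\beta(s)(y')\,\mathcal W(y|x,y'),$$
where $x$ is the last letter of $s$.

An error-free target is determined by the left sides of (5) and (6). Hence (11) and the choice of $\tau$ give
$$\mathbb E\|Q^{nN}-P\|_1=O(\varepsilon+k/\ell+1/N)+o(1),$$
with a constant depending only on the alphabets. The decoder's randomness can be fixed without increasing this expectation, and other lengths are handled by padding. Choosing $\varepsilon$ small and then $\ell$ and $N$ large proves achievability. ∎

## VI. Converse Proof

The output $V_t$ may depend on outputs near time $t$, which are correlated with the state. We show that an almost error-free decoder cannot gain anything from this dependence.

Take codes achieving $P$, and let $T$ be uniform on $\{1,\dots,n\}$ and independent of everything else. Since $\mathbb EQ^n\to P$,
$$\eta_n:=\mathbb P(V_T\notin\{U_T,e\})\to0.$$

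*The input process.* Extend the input and output sequences to $\mathbb Z$ by constants. Along a subsequence, the law of $(X_{T+s})_{s\in\mathbb Z}$ converges weakly to a law $\mu$. It is stationary, because the laws of $T$ and $T+1$ differ by $2/n$ in $\ell_1$.

By (1), the conditional law of an output window is determined within $2\rho^j$ by the inputs in that window and the $j$ preceding ones. So, for each $k$, the law of $(X_T,Y_{T-k}^T)$ converges to that of $(X_1,Y_{1-k}^1)$ under $\mu$. Since $U_T$ is independent of $(X_T,Y_{T-1},Y_T)$, this proves (5).

*The auxiliary variable.* Fix $k\ge1$. For $k<t<n-k$, let $J=\{t-k,\dots,t+k\}$. Replace $Y_J$ by every possible word, keeping the other outputs $Y_{J^c}$ fixed. Let $O_t\subseteq\mathcal U$ be the set of non-erasure values that the decoder's $t$-th output then takes. Define
$$W_t=\begin{cases}u&\text{if }O_t=\{u\},\\ e&\text{if }|O_t|\neq1.\end{cases}$$
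For the remaining $O(k)$ times, put $W_t=e$.

Consider the event $E_t=\{O_t\not\subseteq\{U_t\}\}$, which is determined by $(U^n,Y_{J^c})$. Given these variables, every value of $Y_J$ has probability at least $\alpha^{2k+2}$. Indeed, this probability is a product of $2k+2$ transition probabilities divided by a number at most one. On $E_t$, some value of $Y_J$ causes an error. Therefore
$$\mathbb P(E_t)\le\alpha^{-2k-2}\,\mathbb P(V_t\notin\{U_t,e\}),\tag{13}$$
and the time average of $\mathbb P(E_t)$ is at most $\alpha^{-2k-2}\eta_n\to0$. Outside $E_t$, we have $W_t\in\{U_t,e\}$, and $V_t=u$ implies $W_t=u$.

*Decoupling from the state.* Condition on $U^n$, and consider the law of $(Y_{t-1},Y_t,Y_{J^c})$. Replace the transition from $Y_{t-k-1}$ to $Y_{t-1}$ by $\beta(S_t)$. Replace the transition from $Y_t$ to $Y_{t+k+1}$ by one fixed row of its matrix. By (1), each replacement changes the law by at most $2\rho^k$ in $\ell_1$, and afterwards $(Y_{t-1},Y_t)$ is independent of $Y_{J^c}$.

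The original law is thus within $8\rho^k$ of the product of $\beta(S_t)(y')\mathcal W(y|X_t,y')$ and the original law of $Y_{J^c}$. Since $W_t$ is a function of $Y_{J^c}$, (13) gives
$$\begin{aligned}&\mathbb P(V_T=u,X_T=x,Y_{T-1}=y',Y_T=y)\\&\quad\le\mathbb E[\mathbf 1\{W_T=u,X_T=x\}\beta(S_T)(y')]\,\mathcal W(y|x,y')+8\rho^k+o(1).\end{aligned}\tag{14}$$

*The information constraint.* We have
$$\begin{aligned}
nI(U_T;W_T|S_T)&\overset{(a)}\le\sum_tI(U_t;W_t,S_t)\\
&\overset{(b)}\le\sum_tI(U_t;Y^n,U^{t-1})\\
&\overset{(c)}=I(U^n;Y^n)\\
&\overset{(d)}=\sum_t\big[H(Y_t|Y^{t-1})-H(Y_t|X_t,Y_{t-1})\big]\\
&\overset{(e)}\le n\big[H(Y_T|Y_{T-k}^{T-1})-H(Y_T|X_T,Y_{T-1})\big],
\end{aligned}\tag{15}$$
where

(a) uses the independence of $U_T$ and $T$;

(b) holds because $W_t$ is a function of $Y^n$ and $S_t$ is a function of $U^{t-1}$;

(c) is the chain rule for an i.i.d. source;

(d) holds because, given $U^n$, the outputs form a Markov chain with matrices $\mathcal W_{X_t}$;

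(e) drops conditioning in the first term and uses time invariance of the channel in the second.

*Passing to the limit.* For fixed $k$, take a further subsequence along which $(U_T,W_T,S_T)$ converges in law to some $(U,W,S)$. Here $S$ has the law of $S_1$ under $\mu$, $U$ is independent of $S$, and $W\in\{U,e\}$. So $q^k_u(s)=\mathbb P(W=u|S=s)$ defines a point of $\mathcal Q$. By (11), (14) and (15),
$$\mathbb E_\mu\phi(q^k(S_1))\le I_k(\mu),$$
$$P(V=u,x,y',y)\le\mathbb E_\mu[\mathbf 1\{X_1=x\}q^k_u(S_1)B(y')]\,\mathcal W(y|x,y')+10\rho^k.$$

A subsequence of the bounded functions $q^k(S_1)$ converges weakly in $L^2(\mu)$ to a $\mathcal Q$-valued function $q^\infty$. The functional $\mathbb E_\mu\phi$ is convex and norm-continuous, hence weakly lower semicontinuous. So $q^\infty$ satisfies (6) and (7). Finally, put $q=\mathbb E[q^\infty|X_1,B]$. This preserves (6), and it preserves (7) by Jensen's inequality. Theorem 1 is proved. ∎

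## VII. Proofs of the Consequences

### A. Proof of Theorem 2

*Item 1.* If $d$ does not depend on $y'$, take $W=V$. Then (2) holds, and $I(U;W|X)=R$ by (8).

Conversely, assume (2) and the information constraint. Let $D$ be the event that $P_{U|X,W}(\cdot|X,W)$ is a point mass. Given $(X,W)$, the variables $U$ and $V$ are independent. Since the target is error-free, $\{V\ne e\}\subseteq D$ almost surely. Hence
$$R\ge I(U;W|X)\ge\mathbb E\Big[\mathbf 1_D\log\frac1{P_U(U)}\Big]\ge\mathbb E\Big[\mathbf 1\{V\ne e\}\log\frac1{P_U(U)}\Big]=R.$$
So $\{V\ne e\}=D$ almost surely. Under (2), $D$ is independent of $Y'$ given $X$, which proves the claim.

*Item 2.* Suppose $\pi(y')d(x,y')=\mathbb E_\nu[g_x(B)B(y')]$. Take $\mu$ i.i.d. and $q(x,B)=g_x(B)P_U$. Then $X_1$ is independent of $B$, and (5)–(7) hold with equality by (4), (8) and Lemma 2.

Conversely, let $(\mu,q)$ be given by Theorem 1, and put
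$$g_x(B)=\frac1{H(U)}\sum_uq_u(x,B)\log\frac1{P_U(u)}\in[0,1].$$
After cancelling $\mathcal W(y|x,y')$, condition (6) for $P^d$ reads
$$P_U(u)P_X(x)\pi(y')d(x,y')\le\mathbb E_\mu[\mathbf 1\{X_1=x\}q_u(x,B)B(y')].\tag{16}$$
Multiplying by $\log(1/P_U(u))/H(U)$ and summing over $u$ gives
$$P_X(x)\pi(y')d(x,y')\le\mathbb E_\mu[\mathbf 1\{X_1=x\}g_x(B)B(y')].\tag{17}$$
Now sum over $x$ and $y'$. By (8), (4), (7) and Lemma 2,
$$R\le H(U)\,\mathbb E_\mu g_{X_1}(B)\le\mathbb E_\mu\phi(q)\le\bar I(\mu)\le R.$$
Thus every inequality in (17) is an equality, and $\mu$ is i.i.d. by Lemma 2. Dividing (17) by $P_X(x)$ gives the zonoid condition.

*Item 3.* The choice $W=V$ satisfies (3), and $I(U;V|X)=H(U)P(V\ne e)=R$. ∎

### B. Proof of Corollary 1

The uniform input is identifiable because $\kappa>0$, and $\pi$ is uniform. By (9),
$$B(1)-B(-1)=\mathbb E[Y_0|\mathbf X]=\kappa\sum_{j\ge0}\lambda^jX_{-j}.$$
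For any bounded variable $\Xi$ with distribution function $F$,
$$\max\{\mathbb E[g\Xi]:0\le g\le1,\ \mathbb Eg=r\}=\int_{1-r}^1F^{-1}(s)\,ds,\tag{18}$$
since it is optimal to put the weight on the largest values of $\Xi$. Theorem 2, symmetry and convexity give the first claim.

Let $\epsilon_j(s)$ be $+1$ or $-1$ according as the $(j+1)$-st binary digit of $s$ is 1 or 0. For $\lambda\le1/2$ we have $\lambda^j\ge\sum_{i>j}\lambda^i$. So $\sum_j\lambda^j\epsilon_j(s)$ is nondecreasing, and it equals $F_\lambda^{-1}(s)$ almost everywhere. Since $\int_{1-r}^1\epsilon_j=2^{-j}\operatorname{dist}(2^jr,\mathbb Z)$, we obtain (10). For $\lambda<1/2$, the quantile function jumps at every dyadic rational. ∎

### C. Proof of Theorem 3

We use Wilkie's theorem [22]: every subset of $\mathbb R$ definable as in Definition 2 is a finite union of points and intervals. Consequently, every definable function of one variable is $C^2$ outside a finite set [23, Ch. 7].

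*Binary source and ternary reproduction.* Let $\mathcal U=\{0,1\}$ and $\mathcal V=\{0,1,e\}$. Choose $P_X$ and $f$ as in Lemma 3, with $\theta$ so small that also $h(\theta)\le(1-\theta)H(U)$. Since $\mathcal W_a$ and $\mathcal W_b$ differ in every row, $P_X$ is identifiable and $0<R\le h(\theta)$.

Let $F$ be the distribution function of $\Xi=\langle B,f\rangle$ under $\nu$, and let $L(r)$ denote the value in (18). As $F$ is continuous, $F^{-1}$ is strictly increasing and $L$ is strictly concave. For $0<r<r_0:=\min\{1,R/(\theta H(U))\}$, put
$$d_r(b,y')=\frac{\mathbb E_\nu[\mathbf 1\{F(\Xi)>1-r\}B(y')]}{\pi(y')},\qquad d_r(a,y')=\frac{R/H(U)-\theta r}{1-\theta}.$$
These numbers lie in $[0,1]$ and are continuous in $r$. The array $d_r$ is saturated, and $P_r^*:=P^{d_r}$ is achievable by Theorem 2.

Let $\mathcal S\subseteq\mathcal R$ be finite-letter. Wherever the following set is nonempty, define
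$$L_{\mathcal S}(r)=\sup\Big\{\sum_{y'}\pi(y')d(b,y')f(y'):\ d\text{ saturated},\ P^d\in\mathcal S,\ \sum_{y'}\pi(y')d(b,y')=r\Big\}.$$
This function is definable. By Theorem 2 and (18), $L_{\mathcal S}\le L$, with equality whenever $P_r^*\in\mathcal S$. It suffices to show that $K=\{r:L_{\mathcal S}(r)=L(r)\}$ is null.

Apart from finitely many points, the domain of $L_{\mathcal S}$ is a finite union of open intervals on each of which $L_{\mathcal S}$ is $C^2$ and one of two cases holds.

- *$L_{\mathcal S}''$ vanishes identically.* Then $L_{\mathcal S}$ is affine, so it meets the strictly concave function $L$ at most twice.
- *$L_{\mathcal S}''$ vanishes nowhere.* Then $L_{\mathcal S}'$ is a $C^1$ diffeomorphism onto its image, so $(L_{\mathcal S}')^{-1}(\mathcal N)$ is null. At each non-isolated point $r$ of $K$ such that $F^{-1}$ is continuous at $1-r$, we have $L_{\mathcal S}'(r)=L'(r)=F^{-1}(1-r)$. This covers all but countably many points of $K$ in the interval. By Lemma 3, $F^{-1}(1-r)\in\mathcal N$ for almost every $r$. Hence $K$ is null in this interval.

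This proves item 1 for these alphabets. The argument applies unchanged to any family of targets that is affine in $d$ and is achievable exactly when $P^d$ is. We now construct such a family for all other alphabets.

*Any reproduction alphabet.* Fix a surjection $\sigma:\mathcal Y\to\{0,1\}$. Let $\hat P^d$ be obtained from $P^d$ by replacing $V$ with $\hat V=\mathbf 1\{V=\sigma(Y)\}$. A code for $P^d$ gives one for $\hat P^d$.

Conversely, given a code for $\hat P^d$, output $\sigma(Y_t)$ when $\hat V_t=1$, and $e$ otherwise. This achieves an error-free target with
$$P(V=u,x,y',y)=\mathbf 1\{\sigma(y)=u\}\,P_U(u)P_X(x)\pi(y')d(x,y')\mathcal W(y|x,y').$$
Apply Theorem 1 to it, and for each $u$ choose $y$ with $\sigma(y)=u$. Then (6) gives (16), so the same pair $(\mu,q)$ shows that $P^d$ is achievable.

This handles $|\mathcal V|=2$. Additional reproduction letters do not affect the achievability of $\hat P^d$, since they are used with vanishing frequency and can be replaced by 0.

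*Any source alphabet.* Let $Z$ be a nonconstant binary function of $U$. Lift each target for the source $Z$ by drawing $U$ from $P_{U|Z}$. By the law of large numbers, a code for $Z$ achieves the lifted target.

Conversely, represent $U_t$ as a function of $Z_t$ and an independent variable $\Omega_t$. In a code for the lifted target, fix $\Omega^n$ at a value for which the expected $\ell_1$ error of the type of $(Z,X,Y',Y,V)$ is at most its average. The result is a deterministic, strictly causal code for $Z$. Item 1 follows in general.

*Outer bounds.* Let $\mathcal S\supseteq\mathcal R$ be finite-letter. Consider the open balls $O$ with rational center and radius for which $\mathcal S\cap O\subseteq\mathcal R$. Each such $\mathcal S\cap O$ is a finite-letter inner bound. By item 1, $O$ contains $P_r^*$ only for a null set of $r$. There are countably many such balls, which proves item 2. The final assertion also follows from item 1, since a countable union of null sets is null. ∎

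## Appendix A: Proof of Lemma 1

For the channel started from a fixed state,
$$I(X^\ell;Y^\ell)=H(Y^\ell)-\sum_{t=1}^\ell H(Y_t|X_t,Y_{t-1}).$$
Given $\mathbf X$, couple this chain with the stationary one so that they merge with probability at least $\alpha$ at each step and then stay together. They differ at time $t$ with probability at most $\rho^t$. Applying Fano's inequality to each coordinate shows that the two values of $H(Y^\ell)$ differ by $O(1)$, uniformly in $\ell$. The two values of $H(Y_t|X_t,Y_{t-1})$ differ by at most $\rho^{t-1}\log|\mathcal Y|$. For the stationary chain, the right side of the display is $\ell\bar I(\mu)+o(\ell)$. ∎

## Appendix B: Proof of Lemma 2

We have $R-\bar I(\mu)=H(Y_1|Y_0)-H(Y_1|Y_{-\infty}^0)\ge0$, with equality exactly when $\mathbf Y$ is a Markov chain. This is the case for i.i.d. inputs. Since the law of $(Y_0,Y_1)$ is prescribed, equality forces $\mathbf Y$ to have the same law as under i.i.d. inputs.

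It remains to recover $\mu$ from the output law. We invert the channel, as in [7], [8]. By identifiability, there are numbers $G_{y'}(y,x)$ such that, for $x,x'$ in the support of $P_X$,
$$\sum_y\mathcal W(y|x',y')G_{y'}(y,x)=\mathbf 1\{x=x'\}.$$
Conditioning on $\mathbf X$ and averaging successively over $Y_n,\dots,Y_1$ gives
$$\mathbb E\prod_{t=1}^nG_{Y_{t-1}}(Y_t,x_t)=\mu(X^n=x^n).$$
So the output law determines $\mu$. ∎

## Appendix C: Proof of Lemma 3

Both parts adapt standard arguments for self-similar measures.

*No atoms.* Since the matrices are invertible, stationarity gives
$$\nu\{p\}=(1-\theta)\,\nu\{p\mathcal W_a^{-1}\}+\theta\,\nu\{p\mathcal W_b^{-1}\}.$$
Suppose $\nu$ has atoms, and let $A$ be the finite set of atoms of largest mass. The identity shows that $A\mathcal W_a^{-1}\subseteq A$, so $\mathcal W_a$ permutes $A$. By (1), $A$ consists of the equilibrium of $\mathcal W_a$ alone. The same holds for $\mathcal W_b$, which contradicts genericity.

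Two independent copies $B,B'$ are therefore almost surely distinct. The vectors $f$ orthogonal to a given nonzero vector form a null set. By Fubini's theorem, $\mathbb P(\langle B-B',f\rangle=0)=0$ for almost every $f\in[0,1]^{\mathcal Y}$. For such an $f$, the variable $\langle B,f\rangle$ has no atoms.

*Singularity.* Choose $\theta'\in(\theta,1/2)$ with $2^{h(\theta')}\rho<1$. At most $2^{nh(\theta')}$ words in $\{a,b\}^n$ contain $b$ at most $\theta'n$ times. By (1), fixing $X_{1-n}^0$ to be one of these words confines $\langle B,f\rangle$ to an interval of length at most $2\rho^n$. Let $\mathcal N_n$ be the union of these intervals.

The Lebesgue measures of the sets $\mathcal N_n$ are summable, so $\mathcal N=\limsup_n\mathcal N_n$ is null. By the strong law of large numbers, almost surely $\langle B,f\rangle\in\mathcal N_n$ for all large $n$. Hence $\langle B,f\rangle\in\mathcal N$ almost surely. ∎
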